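# Exact exponential rates of projection algorithms for real and symmetric wavelet construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the local speed of projection algorithms for the wavelet feasibility problems of Dao, Dizon, Hogan and Tam depends on the filter length $M$ and on the solution being approached, when the number of vanishing moments is maximal. Alternating projections and the Douglas–Rachford algorithm, in product or constraint-reduced form, converge linearly near every solution. The number of iterations needed per digit is $(\Gamma+o(1))^M$, where $\Gamma$ is an explicit function of the choice of roots in the spectral factorization. For real wavelets the limiting values of $\Gamma$ fill the interval $[4,3+2\sqrt2]$, and Daubechies' extremal phase filters attain the left endpoint. For symmetric wavelets they fill $[3\sqrt3,3+2\sqrt2]$. In both problems, all but an exponentially small proportion of the solutions lie near the slow end. The proof shows that any faster rate forces the choice of roots to be periodic over a long range.

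**Mathematics Subject Classification (MSC 2020):** 90C26 · 65K10 · 65T60 · 42C40 · 30C15

## 1. Introduction

A *feasibility problem* asks for a point common to finitely many sets in a Hilbert space. Pierra's product space reformulation [13] turns it into a problem with two sets, to which the *method of alternating projections* (MAP) and the *Douglas–Rachford* (DR) algorithm apply. Franklin, Hogan and Tam [7] cast the construction of compactly supported orthonormal wavelets in this form. Dao, Dizon, Hogan and Tam [4] treated real and symmetric wavelets, and introduced *constraint-reduced* variants of both algorithms, in which the additional constraint is merged with a unitarity constraint.

The local convergence theorem in [4] has regularity hypotheses which are not verified there for the wavelet problems. The experiments in [4], like those in [6], use filters of length $M=6$. Already at this length, MAP takes about ten times as many iterations for symmetric wavelets as for real ones. This suggests the following question. *How does the cost grow with $M$, and does it depend on which wavelet is being constructed?*

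For two subspaces, the rates of MAP and DR are determined by the Friedrichs angle; see [2]. For manifolds, the angle between the tangent spaces governs MAP under transversality [11] and under clean intersection [1], and accelerated versions are studied in [16]. These results leave the size of the angle to be found in each application. On the wavelet side, the filters with the maximal number of vanishing moments are the spectral factors of Daubechies' polynomial [5], and the complex symmetric factors are described in [10, 12]. The zeros of this polynomial were located asymptotically by Kateb and Lemarié-Rieusset [9], Shen and Strang [14], and Temme [15]. We know of no earlier estimate of the angle at these filters as $M$ grows.

The goal of this paper is to answer the question at every real or symmetric filter with the maximal number of vanishing moments. Such a filter is encoded by a sequence of signs $\epsilon$, which records whether each zero is taken outside or inside the unit circle. Theorem 4.2 shows that all four algorithms in [4] need
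$$(\Gamma(\epsilon)+o(1))^M$$
iterations per digit near the corresponding solution, with $\Gamma$ given in Definition 3.1. The best base is $4$ for real wavelets and $3\sqrt3\approx5.196$ for symmetric wavelets. The worst base, which is also the typical one, is $3+2\sqrt2\approx5.828$ in both cases. The lower bound for symmetric wavelets has an arithmetic source. A base below $3+2\sqrt2$ creates a gap in the spectrum of the sign sequence, and a theorem of Szegő and Helson then makes the sequence periodic.

The paper is organized as follows. Section 2 collects auxiliary results. Section 3 determines the conditioning of the linearized orthogonality condition. Section 4 applies this to the wavelet feasibility problems and compares the outcome with the experiments in [4].

## 2. Preliminaries

Throughout, $N\geq2$, $M=2N$ and $A:=3+2\sqrt2$. The letters $C$ and $c$ denote positive constants independent of $N$ and of the filter under consideration. We write $u\lesssim v$ if $u\le CN^Cv$. The distance function of a set $K$ is $d_K$, and its projector is $P_K$. Square roots and logarithms are principal.

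### 2.1. Local Rates of Projection Methods

Let $K_1,\dots,K_r$ be closed smooth submanifolds of a Euclidean space $\mathcal H$, with intersection $Z$. Put $V:=K_1\times\dots\times K_r$ and let $W$ be the diagonal of $\mathcal H^r$. The MAP operator on $W$ and the DR operator on $\mathcal H^r$ are
$$S:=P_WP_V\quad\text{and}\quad T:=\operatorname{I}-P_W+P_V(2P_W-\operatorname{I}).$$
Writing $\mathcal T_x$ for tangent spaces, we attach to $x\in Z$ the quadratic form
$$q_x(X):=\sum_{j=1}^r d^2_{\mathcal T_xK_j}(X).$$
The intersection is *clean* if $Z$ is a submanifold and $\ker q_x=\mathcal T_xZ$ for all $x\in Z$. The *gap* at $x$ is the least positive eigenvalue of $q_x$. The next statement follows from a standard linearization argument, which we include for completeness.

**Proposition 2.1.** *Suppose that the intersection is clean, with gap $\lambda$ at $\bar x\in Z$, and put $\bar{\mathbf x}:=(\bar x,\dots,\bar x)$. Let $(\Phi,\rho)$ be either $(S,1-\lambda/r)$ or $(T,\sqrt{1-\lambda/r})$. Then the following statements hold.*

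(a) *The iterates of $\Phi$ started near $\bar{\mathbf x}$ converge $R$-linearly to a point whose projection onto $W$ lies in $V\cap W$.*

(b) *For every $n\geq1$,*
$$\limsup_{\mathbf x\to\bar{\mathbf x},\ \mathbf x\notin\operatorname{Fix}\Phi}\frac{d_{\operatorname{Fix}\Phi}(\Phi^n\mathbf x)}{d_{\operatorname{Fix}\Phi}(\mathbf x)}=\rho^n .$$

*Proof.* Near $\bar{\mathbf x}$ the projector $P_V$ is single-valued and smooth, and its derivative at $\bar{\mathbf x}$ is $P_L$, where $L:=\mathcal T_{\bar{\mathbf x}}V$ [11]. Identifying $W$ with $\mathcal H$, we have $S'(\bar{\mathbf x})=\frac1r\sum_jP_{\mathcal T_{\bar x}K_j}$. Hence the squared cosine of the Friedrichs angle between $L$ and $W$ is $1-\lambda/r$.

The fixed space $Y$ of $\Phi'(\bar{\mathbf x})$ is $L\cap W$ for $S$, and $(L\cap W)\oplus(L+W)^\perp$ for $T$. Its orthogonal complement is invariant, and $\Phi'(\bar{\mathbf x})^n$ has norm $\rho^n$ there. For $T$, these facts are [2, Proposition 3.6 and Theorem 4.1].

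For $S$, put $\mathcal F:=V\cap W$. For $T$, let $\mathcal F$ consist of the points $\mathbf z+\mathbf v$ with $\mathbf z\in V\cap W$ near $\bar{\mathbf x}$ and $\mathbf v\in(\mathcal T_{\mathbf z}V+W)^\perp$ small. By cleanness, the latter spaces have locally constant dimension. So in both cases $\mathcal F$ is a manifold of fixed points with tangent space $Y$ at $\bar{\mathbf x}$.

Expanding $\Phi^n$ to first order at $P_{\mathcal F}\mathbf x$ gives (b) with $\mathcal F$ in place of $\operatorname{Fix}\Phi$. In particular, near $\bar{\mathbf x}$ each step contracts $d_{\mathcal F}$ by a fixed factor less than one and has length $O(d_{\mathcal F})$. This proves (a), and shows that $\operatorname{Fix}\Phi=\mathcal F$ near $\bar{\mathbf x}$. ∎

We call $\nu:=1/\log(1/\rho)$ the *iteration count* at $\bar x$. By (b), it takes $\nu\log10$ iterations to guarantee one further digit near $\bar x$.

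### 2.2. Sign Sequences with a Spectral Gap

The *spectrum* $\operatorname{spec}\sigma$ of a bounded sequence $(\sigma_j)_{j\in\mathbb Z}$ is the support of the distribution $\sum_j\sigma_je^{2\pi ij\theta}$ on $\mathbb R/\mathbb Z$, which we identify with $[0,1)$. A periodic sequence is a linear combination, with nonzero coefficients, of the sequences
$$\mathbf e_\theta:=(e^{-2\pi ik\theta})_{k\in\mathbb Z},\qquad\theta\in\operatorname{spec}\sigma.$$

**Proposition 2.2 (Szegő–Helson).** *For every nonempty open arc $J$ there is an integer $p\geq1$ such that every $\sigma\in\{\pm1\}^{\mathbb Z}$ whose spectrum misses $J$ is $p$-periodic.*

*Proof.* Periodicity is Helson's version [8] of a theorem of Szegő. The period is bounded in terms of $J$ by [3, Theorem 4 and its proof]. Take $p$ to be the factorial of this bound. ∎

### 2.3. Zeros of the Daubechies Polynomial

Let
$$F(x):=c_N\int_{-1}^x(1-t^2)^{N-1}\,dt,\qquad F(1)=1.$$
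Then $F(x)+F(-x)=1$ and $\frac12\le c_N\le\frac N2$. For $w\in\Omega:=\{|w|>1\}\setminus(-\infty,-1]$ we use the variables
$$\zeta=\sqrt w,\qquad x=\frac{\zeta+\zeta^{-1}}2,\qquad s=x^2-1=\frac{(w-1)^2}{4w}.$$
Here $\operatorname{Re}x>0$, and $w\mapsto s$ maps $\Omega$ conformally onto $\mathbb C\setminus(-\infty,0]$. Moreover,
$$|w|+|w|^{-1}=2|s|+2|1+s|\quad\text{and}\quad\frac{d\log s}{d\log w}=\frac{w+1}{w-1}.\tag{1}$$

Whenever $\operatorname{Re}x>0$, the substitution $t=\sqrt{1+vs}$ gives
$$G:=1-F(x)=b_N(-s)^Nh_N(s),\qquad h_N(s):=\int_0^1\frac{Nv^{N-1}}{\sqrt{1+vs}}\,dv,\qquad b_N:=\frac{c_N}{2N}.\tag{2}$$
We regard $G$ as a function of $w$. Since $\operatorname{Re}h_N>0$, on $\Omega$ we may write
$$G=e^{2\pi iN\tau_N},\qquad\tau_N:=\frac12+\frac1{2\pi i}\Big(\log s+\frac1N\log(b_Nh_N)\Big).$$

Finally, put
$$R(t):=\big(\sqrt{\sin\pi t}+\sqrt{1+\sin\pi t}\big)^2,\qquad0\le t\le1,$$
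so that $R+R^{-1}=2+4\sin\pi t$. The only critical point of $R$ in $(0,1)$ is the nondegenerate maximum $R(1/2)=A$. Also, $R(1/8)<4$ and $R(1/3)>3\sqrt3$.

It is known that the zeros of $F$ other than $-1$ approach the curve $|s|=1$ [9, 14, 15]. We need an exact labelling of them.

**Lemma 2.3.** *The following statements hold.*

(a) *The map $\tau_N$ is injective. The zeros of $F$ other than $-1$ are simple and correspond to the points $w_k:=\tau_N^{-1}(k/N)$, $1\le k<N$. They satisfy $\overline{w_k}=w_{N-k}$.*

(b) *Let $\zeta_k,x_k,s_k$ be the values of the other variables at $w_k$. Then $|s_k|>1$, $|G'(w_k)|\geq c|s_k|^N$, and $|w_k|=R(k/N)+o(1)$ uniformly in $k$.*

(c) *The inverses $\omega_N:=\tau_N^{-1}$ converge locally uniformly on the strip $0<\operatorname{Re}t<1$ to the conformal map $\omega$ onto $\Omega$ given by $s(\omega(t))=-e^{2\pi it}$. We have $|\omega|=R$ on $(0,1)$, and*
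$$\omega(\tfrac12)=A,\qquad\frac{\omega'(1/2)}{\omega(1/2)}=\frac{2\pi i}{\sqrt2},\qquad\frac1{G'(w_k)}=\frac{\omega_N'(k/N)}{2\pi iN}.$$

*Proof.* If $\operatorname{Im}s\geq0$, the integrand of $h_N$ has argument in $(-\pi/2,0]$. The same then holds for $h_N$, and $|h_N(s)|\geq(2+2|s|)^{-1/2}$. The case $\operatorname{Im}s\le0$ follows by conjugation.

(a): By (2) and $F(-x)=1-F(x)$, the only zero of $F$ in the open left half-plane is $-1$. On the imaginary axis, $\operatorname{Re}F=1/2$. If $\operatorname{Re}x>0$ and $|s|\le1$, then $|1+vs|\geq1-v$ gives $|G|\le1-F(0)=1/2$. Hence the remaining $N-1$ zeros have $\operatorname{Re}x>0$ and $|s|>1$, and come from points of $\Omega$. They are simple because $F'$ vanishes only at $\pm1$.

Differentiation gives $d(2\pi i\tau_N)/d\log s=1/(xh_N)$. This has positive real part, since $\arg x$ and $\arg h_N$ have opposite signs and moduli below $\pi/2$. As $\log s$ ranges over a convex set, $\tau_N$ is injective. Since $\arg s$ and $\arg h_N$ also have opposite signs, $0<\operatorname{Re}\tau_N<1$. Thus $N\tau_N$ maps the $N-1$ zeros bijectively onto $\{1,\dots,N-1\}$. The symmetry follows from $\tau_N(\bar w)=1-\overline{\tau_N(w)}$.

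(b): From $G(w_k)=1$ we get $|s_k|^N\le4N(2+2|s_k|)^{1/2}$, so $|s_k|\to1$ uniformly. Therefore $s_k=-e^{2\pi ik/N}+o(1)$, and (1) gives the estimate of $|w_k|$. The remaining bound follows from $|G'(w_k)|=c_N|s_k|^{N-1/2}/(2|w_k|)$.

(c): We have $h_N\to1/x$ locally uniformly on $\Omega$, so $\tau_N\to\frac12+\frac1{2\pi i}\log s$. The inverses converge by Rouché's theorem. The identities follow from (1) and the definition of $\tau_N$. ∎

## 3. Conditioning of Maximally Flat Filters

Let $\mathcal P$ be the space of complex polynomials of degree less than $M$. We call $m\in\mathcal P$ a *maximally flat filter* if $m(1)=1$, $(1+z)^N$ divides $m$, and
$$|m(z)|^2+|m(-z)|^2=1\qquad(|z|=1).\tag{3}$$
The objective of this section is to estimate the inverse of the linearization of (3).

### 3.1. Sign Patterns

A maximally flat filter satisfies $|m(z)|^2=F(\operatorname{Re}z)$ on the unit circle. Indeed, the difference is a trigonometric polynomial of degree less than $2N$ with zeros of order $2N$ at $\pm1$. So these filters have degree $M-1$ and are exactly
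$$m_\epsilon(z)=\Big(\frac{1+z}2\Big)^N\prod_{k=1}^{N-1}\frac{z-z_k}{1-z_k},\qquad z_k=\begin{cases}\zeta_k,&\epsilon_k=1,\\1/\overline{\zeta_k},&\epsilon_k=-1,\end{cases}$$
where the *pattern* $\epsilon$ ranges over $\{\pm1\}^{N-1}$.

The filter $m_\epsilon$ has real coefficients if and only if $\epsilon$ is *even*, meaning $\epsilon_{N-k}=\epsilon_k$. It is *symmetric*, meaning $m(z)=z^{M-1}m(1/z)$, if and only if $\epsilon$ is *odd*, meaning $\epsilon_{N-k}=-\epsilon_k$. Odd patterns exist only for odd $N$. The two constant patterns give Daubechies' extremal phase filters.

Define
$$\gamma(\theta):=\frac{1+\theta}{1-\theta}\Big(\frac{1-\theta^2}{\theta^2}\Big)^{\theta}\quad(0<\theta<1),\qquad\gamma(0):=1.$$
Since $(\log\gamma)'=\log((1-\theta^2)/\theta^2)$, this function increases strictly to its maximum $\gamma(1/\sqrt2)=A$ and then decreases strictly.

**Definition 3.1.** For a periodic sequence $\sigma\in\{\pm1\}^{\mathbb Z}$, let $\gamma[\sigma]$ be the largest of $4$ and the numbers $\gamma(\theta)$ with $\theta\in\operatorname{spec}\sigma$. The *base* of a pattern $\epsilon$ is
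$$\Gamma(\epsilon):=\inf_{\sigma\text{ periodic}}\ \max\Big\{\gamma[\sigma],\ \max_{k:\ \epsilon_k\ne\sigma_k}R(k/N)\Big\},$$
where an empty maximum is zero.

Comparison with a constant sequence shows that $4\le\Gamma(\epsilon)\le A$.

**Proposition 3.2.** *The following statements hold.*

(a) *If $B<A$, then only finitely many periodic $\sigma$ satisfy $\gamma[\sigma]\le B$.*

(b) *Constant patterns have base $4$. Every odd pattern has base at least $3\sqrt3$, with equality for $\epsilon_k=(-1)^k$.*

(c) *If $B<A$, then the proportion of even patterns with $\Gamma(\epsilon)<B$ is exponentially small in $N$. The same holds for odd patterns.*

(d) *As $N\to\infty$, the limit points of $\Gamma(\epsilon)$ form the interval $[4,A]$ for even patterns, and $[3\sqrt3,A]$ for odd patterns.*

*Proof.* (a): The spectra of these sequences miss a fixed arc around $1/\sqrt2$, so Proposition 2.2 applies.

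(b): The first claim is clear. A nonconstant periodic $\sigma$ has in its spectrum a reduced fraction with some denominator $n\geq2$. Its Fourier coefficients are values of a polynomial over $\mathbb Q$ at roots of unity, so its spectrum contains all reduced fractions with denominator $n$.

One of these lies in $[1/2,5/6]$. Indeed, take the numerator $1$ if $n=2$, $(n+1)/2$ if $n$ is odd, $n/2+1$ if $4\mid n$, and $n/2+2$ otherwise. Since $\gamma(1/2)=3\sqrt3$ and $\gamma(5/6)=11(11/25)^{5/6}>3\sqrt3$, we obtain $\gamma[\sigma]\geq3\sqrt3$.

A constant $\sigma$ differs from an odd pattern at one of the indices $(N\pm1)/2$, where $R(k/N)\geq R(1/3)>3\sqrt3$. Finally, $((-1)^k)$ has spectrum $\{1/2\}$.

(c): By (a), such a pattern agrees with one of finitely many sequences wherever $R(k/N)\geq B$. This prescribes a positive proportion of its free signs.

(d): The endpoints occur by (b) and (c). Let $\sigma$ be constant in the even case and alternating in the odd case, and let $\gamma[\sigma]<B<A$. Obtain $\epsilon$ by reversing the signs of $\sigma$ at $k_N$ and $N-k_N$, where $R(k_N/N)\to B$. Then $\limsup\Gamma(\epsilon)\le B$.

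Suppose that $\Gamma(\epsilon)<B'<B$ for infinitely many $N$. A sequence witnessing this belongs to a fixed finite set by (a), and agrees with $\sigma$ on a central block whose length tends to infinity. It therefore equals $\sigma$ for large $N$. This is impossible because $\epsilon_{k_N}\ne\sigma_{k_N}$. ∎

### 3.2. Signed Power Sums

Let $I_N:=\{k:N/8\le k\le7N/8\}$. For large $N$, the points $w_k$ with $k\in I_N$ lie in a fixed compact subset of $\Omega$, and all the others satisfy $|w_k|<4$. For a sequence $d$ and a function $\psi$ on $\Omega$, put
$$\Lambda(d;\psi):=\sum_{k\in I_N}d_k\frac{\psi(w_k)}{G'(w_k)}.$$
By Lemma 2.3(c), the weights $1/G'(w_k)$ here are $O(1/N)$. We first evaluate these sums for a single frequency.

**Lemma 3.3.** *Fix $\theta\in[0,1)$ and $\eta>0$, and let $\phi$ be holomorphic on $\Omega$.*

(a) *There are a compact set $\mathcal K\subset\Omega$ and a constant $C$, depending only on $\theta$ and $\eta$, such that for large $N$ and $0\le n\le N$,*
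$$|\Lambda(\mathbf e_\theta;\phi w^n)|\le CN\max\{4+\eta,\gamma(\theta)\}^N\max_{\mathcal K}|\phi|.$$

(b) *If $\phi$ has no zeros, $0<\theta<\alpha<1$ and $n/N\to\alpha$, then*
$$\Lambda(\mathbf e_\theta;\phi w^n)=\mathcal J_N+O((4+\eta)^N),\quad\text{where }|\mathcal J_N|^{1/n}\to\gamma(\theta/\alpha).$$

*Proof.* Put $t_N:=(\min I_N-\frac12)/N$, so that $t_N\to1/8$. Let $\mathcal R$ be the rectangle $t_N\le\operatorname{Re}t\le1-t_N$, $|\operatorname{Im}t|\le L$, where $L$ is a large constant. With $G^{-\theta}:=e^{-2\pi iN\theta\tau_N}$, the residue theorem gives
$$\Lambda(\mathbf e_\theta;\phi w^n)=\frac1{2\pi i}\int_{\omega_N(\partial\mathcal R)}\frac{\phi\,w^nG^{-\theta}}{G-1}\,dw .$$

For $t\in\partial\mathcal R$, put $u:=|e^{2\pi it}|$, so that $|G(\omega_N(t))|=u^N$. On the vertical sides $G$ is negative. Hence $|G-1|\geq\frac12\max\{1,u\}^N$ on the whole contour for large $N$.

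By (1), $|\omega(t)|\le2u+2|1-e^{2\pi it}|$. On the vertical sides we have $\cos(2\pi\operatorname{Re}t)\geq1/2$, whence $|1-e^{2\pi it}|\le\max\{1,u\}$. On the horizontal sides we use $|\omega(t)|\le2+4u$. Taking first $L$ and then $N$ large gives $|\omega_N(t)|\le(4+\eta)\max\{1,u\}$ on $\partial\mathcal R$. Therefore
$$\Big|\frac{w^n}{G-1}\Big|\le2(4+\eta)^N\quad\text{on }\omega_N(\partial\mathcal R).$$
This settles the case $\theta=0$.

Let $\theta>0$. Where $\operatorname{Im}t\le0$ we have $|G^{-\theta}|\le1$. Where $\operatorname{Im}t\geq0$ we use
$$\frac{G^{-\theta}}{G-1}=-G^{-\theta}+\frac{G^{1-\theta}}{G-1},\qquad|G^{1-\theta}|\le1.$$
It follows that, for a suitable compact set $\mathcal K$,
$$\Lambda(\mathbf e_\theta;\phi w^n)=\frac{e^{-\pi iN\theta}}{2\pi i\,b_N^{\theta}}\int_{\omega_N(t_N)}^{\omega_N(1-t_N)}\phi\,h_N^{-\theta}\,w^ns^{-N\theta}\,dw+O\Big((4+\eta)^N\max_{\mathcal K}|\phi|\Big).\tag{4}$$
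The integral may be taken along any path in the simply connected domain $\Omega$. Its endpoints converge to $\omega(1/8)$ and $\omega(7/8)$. At these two points $|s|=1$ and $|w|<4$. Also $\operatorname{Re}w<0$ there, because $\operatorname{Re}(w+w^{-1})=2-2\sqrt2$.

Given $\vartheta\in(0,1)$, put $r_\vartheta:=(1+\vartheta)/(1-\vartheta)$. Choose the path that runs radially to the circle $|w|=r_\vartheta$, follows it through the point $r_\vartheta$, and then runs radially to the other endpoint. On the arc, $|w||s|^{-\vartheta}$ decreases strictly with $|\arg w|$, and its maximum is $\gamma(\vartheta)$. On the radial segments it is monotone, since (1) and $\operatorname{Re}w<0$ give
$$\frac{\partial\log(|w||s|^{-\vartheta})}{\partial\log|w|}=1-\vartheta\frac{|w|^2-1}{|w-1|^2}>0 .$$
On these segments it is therefore at most $\max\{4,(1-c)\gamma(\vartheta)\}$, locally uniformly in $\vartheta$.

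(a): Take $\vartheta=\theta$ in (4), and use $|w|^n\le|w|^N$ and $b_N^{-\theta}\le4N$.

(b): Take $\vartheta=N\theta/n\to\theta/\alpha$, so that $w^ns^{-N\theta}=(ws^{-\vartheta})^n$. If $\gamma(\theta/\alpha)\le4$, then all of (4) is $O((4+\eta)^N)$ and there is nothing to prove.

Otherwise, parametrize the arc by $w=r_\vartheta e^{iy}$. At $y=0$, the function $\log(ws^{-\vartheta})$ has first derivative $0$ and second derivative $-2\vartheta r_\vartheta/(r_\vartheta-1)^2<0$. The amplitude $\phi h_N^{-\theta}$ converges locally uniformly to a function without zeros. By Laplace's method, the integral over the arc has modulus $(c+o(1))n^{-1/2}\gamma(\vartheta)^n$. The radial segments contribute exponentially less. ∎

The next lemma recovers local information about a sequence from its power sums.

**Lemma 3.4.** *Let $\phi$ be holomorphic without zeros on $\Omega$, and let $J\subset(0,1)$ be an open interval. For a sequence of values $N\to\infty$, let $d=d^{(N)}$ satisfy $|d_k|\le2$. Let $k_N/N\to t\in(1/8,7/8)$ and $\xi_N\to0$, and put $y(w):=(w-\xi_N)/(w_{k_N}-\xi_N)$. Suppose that*

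(i) *$d_{k_N+j}\to d_j^*$ for every $j\in\mathbb Z$;*

(ii) *$|y(w_k)|\le1$ whenever $k\in I_N$ and $d_k\ne0$;*

(iii) *$\Lambda(d;\phi y^n)=o(1/N)$ uniformly for $n/N\in J$.*

*Then, with $\beta:=\omega'(t)/\omega(t)$,*
$$\sum_{j\in\mathbb Z}d_j^*\int\chi(\alpha)e^{j\alpha\beta}\,d\alpha=0\quad\text{for all }\chi\in C_c^\infty(J).$$

*Proof.* Multiply (iii) by $\chi(n/N)$ and sum over $n$. Lemma 2.3(c) gives
$$\sum_{k\in I_N}d_k\,\phi(w_k)\,\omega_N'(k/N)\Big[\frac1N\sum_n\chi(n/N)\,y(w_k)^n\Big]\to0 .$$
For $k=k_N+j$ with $j$ fixed, we have $y(w_k)=1+(j\beta+o(1))/N$. So the bracket tends to $\int\chi(\alpha)e^{j\alpha\beta}d\alpha$.

The maps $\tau_N$ are uniformly Lipschitz on compact sets, so $|1-y(w_k)|\geq c|j|/N$ for all $k=k_N+j\in I_N$. If $d_k\neq0$ and $j\ne0$, then (ii) and two summations by parts bound the bracket by $C(N|1-y(w_k)|)^{-2}\le Cj^{-2}$. Dominated convergence and $\phi(\omega(t))\omega'(t)\ne0$ complete the proof. ∎

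**Proposition 3.5.** *Let $\phi$ be holomorphic without zeros on $\Omega$, and let $B>4$. Suppose that, for a sequence of values $N\to\infty$, the patterns $\epsilon=\epsilon^{(N)}$ satisfy*
$$|\Lambda(\epsilon;\phi w^n)|\le B^N\qquad(0\le n<N).\tag{5}$$
*Then $\limsup\Gamma(\epsilon)\le B$.*

*Proof.* We may assume that $B<A$.

*Step 1: the middle of the pattern is periodic.* Choose $\alpha_0<1$ with $A^{\alpha_0}>B$. Let $p$ be given by Proposition 2.2 for the arc $(\alpha_0/\sqrt2,1/\sqrt2)$. We claim that, for some $\delta>0$ and all large $N$,
$$\epsilon_{k+p}=\epsilon_k\quad\text{whenever }|k/N-1/2|\le\delta.\tag{6}$$
If not, then along a subsequence there are $k_N$ with $k_N/N\to1/2$ and $\epsilon_{k_N+p}\ne\epsilon_{k_N}$. We may also assume that $\epsilon_{k_N+j}\to\epsilon_j^*$ for every $j$.

Put
$$\xi_N:=i\,\frac{\operatorname{Re}(\overline{\omega_N}\,\omega_N')}{\operatorname{Im}\omega_N'}\Big(\frac{k_N}N\Big).$$
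By Lemma 2.3(c), $\xi_N\to0$. The functions $|\omega_N(t)-\xi_N|^2$ have a critical point at $k_N/N$ and converge to $R^2$ in $C^2[1/8,7/8]$. Since $R^2$ has a unique and nondegenerate maximum at $1/2$, this critical point is the global maximum for large $N$. Thus condition (ii) of Lemma 3.4 holds for $d=\epsilon$.

By (5) and the binomial theorem,
$$|\Lambda(\epsilon;\phi y^n)|\le B^N\Big(\frac{1+|\xi_N|}{|w_{k_N}-\xi_N|}\Big)^n=B^N(A+o(1))^{-n}.$$
So condition (iii) holds with $J=(\alpha_0,1)$. As $\beta=2\pi i/\sqrt2$, Lemma 3.4 says that the spectrum of $\epsilon^*$ misses $(\alpha_0/\sqrt2,1/\sqrt2)$. Hence $\epsilon_p^*=\epsilon_0^*$, a contradiction. This proves (6).

*Step 2: the periodic part and the remainder cannot cancel.* Suppose that $\Gamma(\epsilon)$ converges to a number greater than $B$ along a subsequence. By (6), we may assume that $\epsilon$ agrees with one fixed periodic $\sigma$ for $|k/N-1/2|\le\delta$. Put $d:=\epsilon-\sigma$ on $I_N$.

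If $d=0$ for infinitely many $N$, keep only those $N$ and put $R_*:=0$. Otherwise, let $k_N$ maximize $|w_k|$ subject to $d_k\ne0$. Pass to a subsequence on which $k_N/N\to t\ne1/2$, and put $R_*:=R(t)$.

For $\alpha$ near $1$, let $g(\alpha):=\max_{\theta\in\operatorname{spec}\sigma}\gamma(\theta/\alpha)$. Definition 3.1 and Lemma 2.3(b) give $\max\{g(1),R_*\}>B$. Choose $\alpha<1$ near $1$ such that
$$\max\{g(\alpha),R_*\}^\alpha>B$$
and such that the numbers $R_*$ and $\gamma(\theta/\alpha)$, $\theta\in\operatorname{spec}\sigma$, are pairwise distinct. The second requirement excludes only finitely many $\alpha$. Indeed, $\gamma$ takes each value at most twice. Moreover, $\gamma(\theta/\alpha)=\gamma(\theta'/\alpha)$ with $\theta\ne\theta'$ requires the arguments to lie on opposite sides of $1/\sqrt2$, where the two values move in opposite directions with $\alpha$. We now apply Lemma 3.3 with $\eta=B-4$.

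Suppose first that $g(\alpha)>R_*$, and take $n=\lfloor\alpha N\rfloor$. One frequency of $\sigma$ dominates, so $|\Lambda(\sigma;\phi w^n)|^{1/n}\to g(\alpha)$. On the other hand, $|\Lambda(d;\phi w^n)|\le C(R_*+o(1))^n$. Hence $|\Lambda(\epsilon;\phi w^n)|^{1/N}\to g(\alpha)^\alpha>B$, contradicting (5).

Suppose instead that $R_*>g(\alpha)$. Then $R_*^\alpha>B>4$, so $t\in(1/8,7/8)$. The inequalities $R_*>g(\alpha)$ and $R_*^\alpha>B$ persist on the closure of a small open interval $J$ around $\alpha$. By (5) and Lemma 3.3, the quotient $\Lambda(d;\phi w^n)/w_{k_N}^n$ is exponentially small, uniformly for $n/N\in J$. After passing to a further subsequence, Lemma 3.4 applies with $\xi_N=0$.

Here $\operatorname{Re}\beta=R'(t)/R(t)\ne0$, and
$$\log|w_{k_N+j}/w_{k_N}|=\frac{j\operatorname{Re}\beta+o(1)}N.$$
The choice of $k_N$ therefore forces $d_j^*=0$ whenever $j\operatorname{Re}\beta>0$, while $d_0^*=\pm2$. Thus, for $\alpha'\in J$, the sum $\sum_jd_j^*e^{j\alpha'\beta}$ is a nonzero power series with bounded coefficients, evaluated at the point $e^{\pm\alpha'\beta}$ of the open unit disc. By Lemma 3.4 it vanishes for every $\alpha'\in J$. This contradicts the identity theorem. ∎

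### 3.3. The Linearized Orthogonality Condition

Let $m=m_\epsilon$ be real or symmetric. The linearization of (3) is
$$Ea(z):=2\operatorname{Re}\big(\overline{m(z)}a(z)+\overline{m(-z)}a(-z)\big)\qquad(a\in\mathcal P,\ |z|=1).$$
Let $\mathcal A$ consist of those $a\in\mathcal P$ that are divisible by $(1+z)^N$, have $a(1)\in\mathbb R$, and are of the same type as $m$, that is, real or symmetric. In both cases $\mathcal A$ has real dimension $N$.

For $a\in\mathcal A$, the function $2\operatorname{Re}(\overline ma)$ is invariant under $z\mapsto\bar z$ and vanishes to order $2N$ at $-1$. It is therefore a real polynomial $f$ in $x=\operatorname{Re}z$, of degree less than $2N$ and divisible by $(1+x)^N$. Then $Ea$ is the even polynomial $e(x)=f(x)+f(-x)$. We write $\|\cdot\|_\infty$ for the supremum over $|z|=1$, or equivalently over $-1\le x\le1$.

**Lemma 3.6.** *For $f$ and $e$ as above, the following statements hold.*

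(a) *If $\operatorname{Re}x\geq0$, then $|f(-x)|\le C4^N|1-x^2|^N\|e\|_\infty$.*

(b) *If $e$ is the Chebyshev polynomial of degree $2N-2$, then $|f(-1/N)|\geq c4^NN^{-4}$.*

*Proof.* The functions $f(t)/(1-t^2)^N$ and $f(-t)/(1-t^2)^N$ vanish at infinity, and their only poles are $1$ and $-1$, respectively. For $-1<b<\min\{1,\operatorname{Re}x\}$, Cauchy's formula gives
$$\frac{f(-x)}{(1-x^2)^N}=\frac1{2\pi i}\int_{b-i\infty}^{b+i\infty}\frac{e(t)}{(1-t^2)^N}\,\frac{dt}{x-t}.$$

(a): Take $b=-1/2$. Bernstein's inequality gives $|e(t)|\le|w|^{N-1}\|e\|_\infty$, where $|w|\geq1$ and $(w-1)^2/(4w)=t^2-1$. On the line of integration $|t^2|\le|t^2-1|$, so $|w|\le4|t^2-1|$ by (1). The integrand is thus at most $4^N\|e\|_\infty/|1-t^2|$.

(b): Take $b=0$ and $x=1/N$. The right-hand side becomes
$$\frac1{2\pi}\int_{\mathbb R}\frac{e(iy)}{(1+y^2)^N}\,\frac{x}{x^2+y^2}\,dy .$$
The integrand has constant sign, and $|e(iy)|\geq\frac12(2|y|)^{2N-2}$. Integration over $[N,2N]$ gives the bound. ∎

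We can now prove the main estimate.

**Theorem 3.7.** *The operator $E$ maps $\mathcal A$ bijectively onto the even real polynomials of degree at most $2N-2$. Put*
$$\kappa(\epsilon):=\max_{0\ne a\in\mathcal A}\frac{\|a\|_\infty}{\|Ea\|_\infty}.$$
*Then $\kappa(\epsilon)^{1/N}=\Gamma(\epsilon)+o(1)$ as $N\to\infty$, uniformly over all even and all odd patterns.*

*Proof.* *Step 1: inversion.* Let $a\in\mathcal A$. The rational function $u:=a/m$ is finite at infinity, and its only possible poles are simple ones at the $z_k$. It satisfies $u(1)=e(1)/2$ and
$$u(z)+\overline{u(1/\bar z)}=\frac fF\Big(\frac{z+z^{-1}}2\Big).$$
The right-hand side has residue $-f(x_k)/(2\zeta_kG'(w_k))$ at $\zeta_k$. Its principal part there, minus the value of that principal part at $1$, is
$$u_k(z):=\frac{f(x_k)\,\phi_z(w_k)}{G'(w_k)},\quad\text{where}\quad\phi_z(w):=\frac1{2\zeta}\Big(\frac1{1-\zeta}-\frac1{z-\zeta}\Big).$$
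The partial fraction expansion of $u$ contains $u_k(z)$ if $\epsilon_k=1$, and $\overline{u_k(1/\bar z)}$ if $\epsilon_k=-1$. Hence, for $|z|=1$,
$$a(z)=m(z)\Big[\frac{e(1)}2+\operatorname{Re}\sum_ku_k(z)+i\operatorname{Im}\sum_k\epsilon_ku_k(z)\Big].\tag{7}$$
If $e=0$, then $f=0$ by Lemma 3.6(a), and so $a=0$. Comparing dimensions proves bijectivity.

*Step 2: reduction to power sums.* Write $e(x)=p(w)+p(1/w)$, where $p$ is a real polynomial of degree less than $N$. Its coefficients are $O(\|e\|_\infty)$. Since $f(x_k)=e(x_k)-f(-x_k)$, Lemmas 2.3(b) and 3.6(a) give
$$\Big|\frac{f(x_k)-p(w_k)}{G'(w_k)}\Big|\lesssim4^N\|e\|_\infty .$$
For $k\notin I_N$, the same bound holds for $|p(w_k)/G'(w_k)|$.

We also have $|m(z)\phi_z(w_k)|\lesssim1$ for all $k$ and $|z|=1$. To see this, note that $|1-\zeta_k|\geq c$ because $|s_k|>1$, and that $|z-\zeta_k|\geq|z-z_k|$. Moreover, the coefficients of $m$ have modulus at most $1$, so those of $m(z)/(z-z_k)$ have modulus at most $M$. This follows by dividing from the top if $|z_k|<1$, and from the bottom otherwise.

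Consequently, (7) yields
$$\Big|a(z)-m(z)\big[\operatorname{Re}\Lambda(\mathbf e_0;\phi_zp)+i\operatorname{Im}\Lambda(\epsilon;\phi_zp)\big]\Big|\lesssim4^N\|e\|_\infty .\tag{8}$$
To obtain uniformity, it suffices to consider a sequence of patterns of one parity with $N\to\infty$ and $\Gamma(\epsilon)\to\Gamma_*$, and to show that $\kappa^{1/N}\to\Gamma_*$.

*Step 3: upper bound.* The functions $\phi_z$ with $|z|=1$ are uniformly bounded on compact subsets of $\Omega$. Estimating the sums in (8) term by term gives $\limsup\kappa^{1/N}\le A$.

Suppose that $\Gamma_*<B<A$. For large $N$ there is a periodic $\sigma$ with $\gamma[\sigma]<B$ such that $R(k/N)<B$ wherever $\epsilon_k\ne\sigma_k$. By Proposition 3.2(a), $\sigma$ ranges over a finite set. Apply Lemma 3.3(a) to $\mathbf e_0$ and to the frequencies of $\sigma$, and estimate $\Lambda(\epsilon-\sigma;\phi_zp)$ term by term. This gives $\limsup\kappa^{1/N}\le B$. Hence $\limsup\kappa^{1/N}\le\Gamma_*$.

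*Step 4: lower bound.* Since $\|f\|_\infty\le2\|a\|_\infty$, Lemma 3.6(b) gives $4^N\lesssim\kappa$. Take $p=w^n$ and $z=i$ in (8). As $|m(i)|^2=1/2$, we obtain
$$|\operatorname{Im}\Lambda(\epsilon;\phi_iw^n)|\lesssim\kappa\qquad(0\le n<N).$$
The symmetry $\overline{w_k}=w_{N-k}$ shows that $2i\operatorname{Im}\Lambda(\epsilon;\phi_iw^n)=\Lambda(\epsilon;\phi w^n)$, where
$$\phi=\phi_i-\phi_{-i}=\frac{i}{\zeta(1+w)}\quad\text{or}\quad\phi=\phi_i+\phi_{-i}=\frac{1+\zeta}{\zeta(1-\zeta)(1+w)},$$
according as $\epsilon$ is even or odd. Both functions are holomorphic without zeros on $\Omega$.

If $B>\liminf\kappa^{1/N}$, then $B>4$ and (5) holds along a subsequence. Proposition 3.5 gives $\Gamma_*\le B$, which completes the proof. ∎

## 4. Application: Wavelet Construction

### 4.1. The Wavelet Feasibility Problems

Let $\mathcal H:=\mathcal P\times\mathcal P$, with the real Euclidean structure given by the coefficients. We identify $(m_0,m_1)\in\mathcal H$ with the matrix function
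$$U(z)=\begin{bmatrix}m_0(z)&m_1(z)\\m_0(-z)&m_1(-z)\end{bmatrix}.$$
In [4], $U$ is represented by its samples at the $M$th roots of unity. This does not affect the projectors, since $\|U\|^2=\frac1{2M}\sum_{z^M=1}\|U(z)\|_F^2$. The same identity holds for the roots of $z^M=-1$.

We take the largest value $D=N-1$ of the regularity parameter allowed in [4]. The constraint sets are then
$$\begin{aligned}
C_1&:=\{U: U(z)\text{ is unitary for }z^M=1,\ m_0(1)=1\},\\
C_2&:=\{U: U(z)\text{ is unitary for }z^M=-1\},\\
C_3&:=\{U: m_0^{(\ell)}(-1)=m_1^{(\ell)}(1)=0\text{ for }1\le\ell\le D\},\\
C_4&:=\operatorname{Fix}\iota .
\end{aligned}$$
In the *real problem*, $\iota$ conjugates all coefficients. In the *symmetric problem*,
$$\iota(m_0,m_1)=z^{M-1}\big(m_0(1/z),-m_1(1/z)\big).$$
The sets $C_1$ and $C_2$ are products of unitary groups in suitable orthogonal coordinates, and $\iota$ is a linear isometric involution preserving both.

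The *product* algorithms are those of Section 2.1 for $(C_1,C_2,C_3,C_4)$. The *constraint-reduced* algorithms are those for $(C_1\cap C_4,C_2,C_3)$, with $P_{C_1}P_{C_4}$ in place of $P_{C_1\cap C_4}$. These two maps agree near a solution; compare [4, Theorems 3.1 and 4.2]. Indeed, $P_{C_1}$ is single-valued there and commutes with $\iota$, so it preserves $C_4$, and the claim follows from Pythagoras' theorem. As the fixed set of an isometric involution, $C_1\cap C_4$ is a submanifold with tangent spaces $\mathcal T_UC_1\cap C_4$.

We next describe the solution set $Z$. For $a\in\mathcal P$, put $a^\sharp(z):=z^{M-1}\overline{a(-1/\bar z)}$. If $U\in Z$, then $U^*U-\operatorname{I}$ is a trigonometric polynomial of degree less than $M$ with $2M$ zeros, so $U$ is unitary on the whole circle. Thus $m_0$ is a maximally flat filter, $\det U$ is a monomial, and $m_1(z)=-\det U(z)\,\overline{m_0(-z)}$ on the circle. The first and last coefficients of $m_0$ are nonzero, so the monomial has degree $M-1$. It follows that the solutions are exactly
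$$U=(m_\epsilon,\mu m_\epsilon^\sharp),$$
with $\epsilon$ even and $\mu=\pm1$ in the real problem, and with $\epsilon$ odd and $|\mu|=1$ in the symmetric problem.

### 4.2. Local Convergence Rates

**Proposition 4.1.** *In both problems and both formulations, the intersection is clean. The gap $\lambda$ at a solution with pattern $\epsilon$ satisfies*
$$\kappa(\epsilon)^{-2}\lesssim\lambda\lesssim\kappa(\epsilon)^{-2}.$$

*Proof.* Let $U=(m,\mu m^\sharp)$ be a solution. Let $q$ and $\tilde q$ be the quadratic forms at $U$ for the product and constraint-reduced formulations. The projectors onto $\mathcal T_UC_1$ and $C_4$ commute, so $\frac12q\le\tilde q\le q$. It therefore suffices to treat $q$.

Write $X\in\mathcal H$ as $X=(a,\mu b^\sharp)$, and put $H:=U^*X+X^*U$. Direct computation gives $H_{11}=Ea$ and $H_{22}=Eb$, and shows that $H_{12}=0$ when $a=b$. The distance from $X(z)$ to the tangent space of the unitary group at $U(z)$ is $\frac12\|H(z)\|_F$. Therefore
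$$\begin{aligned}
q(X)={}&\frac1{8M}\sum_{z^{2M}=1,\ z\ne\pm1}\|H(z)\|_F^2+d_{C_3}^2(X)+d_{C_4}^2(X)\\
&+\frac1M\Big(|a(1)|^2+|a(-1)|^2+|b(-1)|^2+\tfrac14|Eb(1)|^2\Big).
\end{aligned}\tag{9}$$
The Euclidean and supremum norms on $\mathcal P$ are equivalent up to powers of $N$.

For the upper bound, let $a=b\in\mathcal A$ attain the maximum defining $\kappa$. Then $X\in C_3\cap C_4$, $H=(Ea)\operatorname{I}$ and $a(1)=Ea(1)/2$. Hence $q(X)\lesssim\kappa^{-2}\|a\|^2$. Vectors in $\mathcal T_UZ$ have first component zero, so $d_{\mathcal T_UZ}(X)\geq\|a\|$. This gives $\lambda\lesssim\kappa^{-2}$ once we know that $\ker q=\mathcal T_UZ$.

Now let $X$ be arbitrary and put $\delta:=q(X)^{1/2}$. The trigonometric polynomial $H$ has degree less than $M$, so (9) gives
$$\|Ea\|_\infty+\|Eb\|_\infty+|a(1)|+|a(-1)|+|b(-1)|\lesssim\delta .$$
The two components of an element of $C_3$ are constant modulo $(1+z)^N$ and $(1-z)^N$, respectively. For $P_{C_3}X$, these constants are $\lesssim\delta$ in modulus. Thus $a$ and $b$ lie within $\lesssim\delta$ of the subspace of multiples of $(1+z)^N$. They also lie within $\delta$ of the subspace of polynomials of the same type as $m$. The projectors onto these two subspaces commute, so we can write
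$$a=a_1+it_1m+a_2,\qquad b=b_1+it_2m+b_2,$$
with $a_1,b_1\in\mathcal A$, $t_1,t_2\in\mathbb R$ and $\|a_2\|+\|b_2\|\lesssim\delta$. In the real problem, $t_1=t_2=0$.

Since $E(im)=0$, we obtain $\|a_1\|+\|b_1\|\lesssim\kappa\delta$. The bound on $a(1)$ gives $|t_1|\lesssim\delta$. The remaining vector $(0,-it_2\mu m^\sharp)$ is tangent to $Z$. As $\kappa\geq1/4$, we conclude that $d_{\mathcal T_UZ}(X)\lesssim\kappa\,q(X)^{1/2}$. This proves both $\ker q=\mathcal T_UZ$ and the lower bound. ∎

**Theorem 4.2.** *Consider the real or the symmetric wavelet problem with $D=(M-2)/2$, where $M\equiv2\pmod4$ in the symmetric case. Then product MAP, product DR and their constraint-reduced variants converge $R$-linearly near every solution. For each of them, the iteration count $\nu$ at a solution with pattern $\epsilon$ satisfies*
$$\nu^{1/M}=\Gamma(\epsilon)+o(1)\qquad(M\to\infty),$$
*uniformly over all solutions. In particular, the following statements hold.*

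(a) *In the real problem, the least iteration count is $(4+o(1))^M$. This base is attained by Daubechies' extremal phase filters.*

(b) *In the symmetric problem, the least iteration count is $(3\sqrt3+o(1))^M$. This base is attained by taking the zeros alternately inside and outside the unit circle.*

(c) *In both problems, the greatest iteration count is $(3+2\sqrt2+o(1))^M$. For each $B<3+2\sqrt2$, all but an exponentially small proportion of the filters have $\nu\geq B^M$.*

(d) *The limit points of $\nu^{1/M}$ form the interval $[4,3+2\sqrt2]$ in the real problem, and $[3\sqrt3,3+2\sqrt2]$ in the symmetric problem.*

*Proof.* Local convergence follows from Propositions 2.1 and 4.1. By Proposition 4.1 and Theorem 3.7, $\lambda^{-1/M}=\Gamma(\epsilon)+o(1)$ uniformly. In particular $\lambda\to0$, so $\nu\sim r/\lambda$ for MAP and $\nu\sim2r/\lambda$ for DR, with $r\in\{3,4\}$. This proves the formula. Statements (a)–(d) follow from Proposition 3.2. ∎

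**Remark 4.3.** All the proofs remain valid if $\ell=0$ is included in the definition of $C_3$, which leaves $Z$ unchanged. The set $C_3$ is then invariant under $\iota$, as it is in any case for the real problem. Under this invariance, $q$ and $\tilde q$ split along $C_4\oplus C_4^\perp$. They agree on $C_4$ and are at least $\|\cdot\|^2$ on $C_4^\perp$, so the two gaps coincide once one of them is below $1$. Constraint reduction then multiplies $\nu$ by a factor tending to $3/4$.

### 4.3. Comparison with Numerical Experiments

This subsection is illustrative and is not used in any proof. For $M=6$, with $\ell=0$ included in $C_3$, numerical evaluation gives $\lambda\approx0.1443$ for the real problem and $\lambda\approx0.0127$ for the symmetric problem. The table compares the predicted cost $3\nu\log10$ of three digits with the difference between the median iteration numbers for the tolerances $10^{-9}$ and $10^{-6}$ in [4, Tables 1–4].

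| Algorithm | Real, predicted | Real, observed | Symmetric, predicted | Symmetric, observed |
|---|---|---|---|---|
| Product MAP | 188 | 188 | 2170 | 2174 |
| Constraint-reduced MAP | 140 | 140 | 1630 | 1633 |
| Product DR | 376 | 375 | 4340 | 2548 |
| Constraint-reduced DR | 280 | 283 | 3260 | 2019 |

Six of the eight predictions agree with the observations to about one percent. The two DR runs for the symmetric problem are faster than predicted. A possible reason is that DR from a random starting point can approach a fixed point far from the diagonal, whereas Theorem 4.2 concerns starting points near a solution.

## 5. Conclusions

We have determined the exponential order of the local iteration count of four projection algorithms at every real and every symmetric wavelet filter with the maximal number of vanishing moments. The base of the exponential is the same for all four algorithms and is decided by the choice of spectral factor. The best symmetric solution is slower than the best real one by a factor $(3\sqrt3/4+o(1))^M$, while typical solutions of the two problems share the base $3+2\sqrt2$.

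Our results do not cover problems with fewer vanishing moments, or the rate of DR at fixed points far from the diagonal.
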